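# The Efficiency Bound for Online Generalized Method of Moments under Parameter Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameters seldom stay constant over a long data stream, so an online estimator has to forget. For a constant parameter, the online generalized method of moments (GMM) is known to be as efficient as offline GMM. We determine the efficiency bound, including its constant, when the parameter drifts along a path with $s$ square-integrable derivatives. The moment conditions may be nonlinear and over-identified, and the data may be serially dependent.

The bound is attained by one algorithm that knows neither the smoothness of the path, the amount of drift, nor the long-run variance. It uses polylogarithmic memory under standard mixing and tail conditions, and it tolerates a polynomially growing number of breaks at unknown dates. We also find the offline bound. To reach the same local minimax risk, an online estimator asymptotically needs exactly $2s+2$ times as many observations as an offline one, whatever the moment function.

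## 1 Introduction

The generalized method of moments (Hansen, 1982) comes with an exact standard of performance. If $V$ is the Jacobian of the moments and $\Sigma$ is their long-run variance (LRV), the optimal asymptotic variance is $\Omega=(V^\top\Sigma^{-1}V)^{-1}$; see also Chamberlain (1987). Leung et al. (2025) showed that their online GMM meets this standard for stationary time series. They noted that a constant parameter is hard to defend over a very long stream. They left efficient estimation of time-varying parameters open and suggested exponential smoothing as a possible route.

Under drift, it is not clear what the standard should be. An offline method estimates the parameter at a given date from observations on both sides of it. An online method sees one side only, and no amount of memory changes that. Optimal rates are known in several special models, but rates do not separate efficient from inefficient weighting matrices, or good from poor ways of discounting old data.

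This article finds the standard and a method that meets it. Suppose that the path $\theta(\cdot)$ on the unit interval satisfies $\int\|\theta^{(s)}\|^2\le Q$. Let $N$ be the sample size and $\tau$ the time average of $\operatorname{tr}\Omega$. The efficiency bound for the average squared error of online estimation is

$$
\rho_N(s,Q,\tau)=\{(2s+1)Q\}^{1/(2s+1)}\Big(\frac{2s\tau}{\pi N}\Big)^{2s/(2s+1)}. \tag{1.1}
$$

There are three main results.

(a) No online estimator improves on (1.1) in the local asymptotic minimax sense, even with unlimited memory and knowledge of $s$ and $Q$ (Theorem 1).

(b) A single small-memory algorithm attains (1.1) for every integer $s\ge1$ and every $Q>0$. It needs no consistent starting value or convex criterion. Nearly $N^{1/(2s+1)}$ structural breaks cost it nothing to first order (Theorem 2).

(c) The offline bound is $\rho_{(2s+2)N}(s,Q,\tau)$. Hence the relative efficiency of online to offline GMM under drift is $1/(2s+2)$ (Theorem 3).

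Section 2 sets up the problem and reviews earlier work. Section 3 describes the algorithm, Section 4 states the theory, and Section 5 discusses its scope. The Supplement contains the proofs.

## 2 Literature review

Let $x_1,\ldots,x_N$ be a time series whose law may depend on $N$. For a known $\mathbb R^q$-valued function $g$ and an unknown path $\theta:(0,1]\to\Theta\subset\mathbb R^p$ with $q\ge p$, suppose that

$$
\mathbb E\{g(\theta_t,x_t)\}=0,\qquad \theta_t=\theta(t/N). \tag{2.1}
$$

Write $g_t=g(\theta_t,x_t)$, $m_t(\theta)=\mathbb E\{g(\theta,x_t)\}$ and $V_t=\nabla m_t(\theta_t)$. Let $\Sigma_t$ be the local LRV of $g_t$, made precise in Assumption 4. Define

$$
\Omega_t=(V_t^\top\Sigma_t^{-1}V_t)^{-1},\qquad
\tau_N=\frac1N\sum_{t=1}^N\operatorname{tr}\Omega_t,\qquad
R_N(\hat\theta)=\frac1N\sum_{t=1}^N\mathbb E\|\hat\theta(t)-\theta_t\|^2 .
$$

An estimator is *online* if $\hat\theta(t)$ depends only on $x_1,\ldots,x_t$ and auxiliary randomization.

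For constant parameters, Chen et al. (2023) developed stochastic approximation for linear GMM, and Chen et al. (2025) gave a multi-pass method for nonlinear GMM. Nguyen (2026) proved efficiency of a nonlinear recursion for independent and finitely dependent data. Leung et al. (2025) treated stationary time series by linearizing each batch at the previous estimate. We use their lagged linearization.

For drifting parameters, rate-optimal recursions were obtained for regression (Khasminskii and Liptser, 2002), autoregression (Moulines et al., 2005) and ARCH models (Dahlhaus and Subba Rao, 2007). Giraud et al. (2015) adapted to unknown smoothness by aggregating recursive predictors, and theirs is the closest precedent for our adaptation step. Baby and Wang (2020) and Gafni et al. (2026) studied online estimation of means with irregular trends or jumps. Inoue et al. (2017) optimized the length of a rolling window. These results concern rates, or optimality within a chosen family of methods. Müller and Petalas (2010) obtained an efficiency theory for likelihood models with instabilities of order $N^{-1/2}$, by turning scores into pseudo-observations of the path.

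The offline constant for Gaussian observations is due to Pinsker (1980) and Nussbaum (1985). On the causal side, Yovits and Jackson (1955) expressed the Gaussian filtering error as a logarithmic spectral integral. Vastola and Poor (1984) studied least favourable spectra, and No and Weissman (2014) related minimax filtering to channel capacity. The water-filling calculation behind (1.1) belongs to this tradition, and we do not claim it as a new idea. To our knowledge, its validity as an efficiency bound for moment condition models, and its adaptive attainment in such models, are new.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\Delta$ is the forward difference, and $C$ is a constant that does not depend on $N$.

## 3 Methodology

The algorithm has one tuning input, an integer $L$ with $\log N\le L=N^{o(1)}$. It is typically a power of $\log N$; see Remark 1. Divide time into periods of length $n=L^{12}$. The batch $D_b$ consists of the last $n-L$ observations of period $b$, and $\bar g_b(\theta)$ is the average of $g(\theta,x_t)$ over $D_b$. During period $b$ we report an estimate $\hat\theta_b$ computed from $D_1,\ldots,D_{b-1}$.

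### 3.1 Pseudo-observations by lagged linearization

Each batch supplies a rough pilot. Let $\tilde\theta_b$ minimize $\|\bar g_b(\theta)\|$ over a fixed $L^{-4}$-net of $\Theta$ with $O(L^{4p})$ points, and put $\tilde V_b=\nabla\bar g_b(\tilde\theta_b)$. Cut $D_b$ into blocks of length $L$. Let $\tilde\Sigma_b$ be the average over blocks of the outer product of $L^{-1/2}\sum_{t\in\text{block}}g(\tilde\theta_b,x_t)$ with itself. Set

$$
\tilde H_b=(\tilde V_b^\top\tilde\Sigma_b^{-1}\tilde V_b)^{-1}\tilde V_b^\top\tilde\Sigma_b^{-1},
$$

with $\tilde H_b=0$ if an inverse does not exist.

The pilot is too noisy to serve as the linearization point, so we use it only as a safeguard. Let $\bar\theta_b$ be the projection of $\hat\theta_b$ onto $\{\theta\in\Theta:\|\theta-\tilde\theta_{b-1}\|\le L^{-3}\}$. The pseudo-observation from batch $b$ is

$$
Y_b=\bar\theta_b-\big[\tilde H_{b-1}\,\bar g_b(\bar\theta_b)\big]_1, \tag{3.1}
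$$

where $[\cdot]_1$ is projection onto the unit ball. Away from breaks, $Y_b$ is approximately the current parameter plus noise with variance $\Omega_t/n$. Its linearization error is a vanishing fraction of the error of $\hat\theta_b$ itself.

### 3.2 Efficient forgetting

For $0<\gamma\le1$, let $S_\gamma$ be the one-step-ahead exponential smoother,

$$
(S_\gamma Y)_{b+1}=(1-\gamma)(S_\gamma Y)_b+\gamma Y_b .
$$

As in Brown (1963), we combine its iterates. A *filter of order $s$* is a real polynomial $P$ such that $P(0)=0$ and $(1-w)^s$ divides $1-P(w)$. It produces the estimate $\{P(S_\gamma)Y\}_b$. With $\mathbb D=\{w\in\mathbb C:|w-1/2|\le1/2\}$, define

$$
B_P(w)=\frac{w^s\{1-P(w)\}}{(1-w)^s},\qquad
\mu_P=\max_{\partial\mathbb D}|B_P|,\qquad
\kappa_P=\frac1{2\pi}\int_{\mathbb R}\Big|P\Big(\frac1{1+i\omega}\Big)\Big|^2d\omega .
$$

For $\nu=\gamma N/n$, the squared bias plus the variance turns out to be at most, to first order,

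$$
\mu_P^2Q\nu^{-2s}+\kappa_P\tau_N\nu/N. \tag{3.2}
$$

The minimum of (3.2) over $\nu$ is

$$
(2s+1)\,Q^{1/(2s+1)}\Big(\frac{\mu_P^{1/s}\kappa_P\,\tau_N}{2sN}\Big)^{2s/(2s+1)}. \tag{3.3}
$$

This equals $\rho_N(s,Q,\tau_N)$ if $\mu_P=1$ and $\kappa_P=\kappa_s^*:=4s^2/\{\pi(2s+1)\}$.

To approach these values, define for $\operatorname{Re}z>0$

$$
\operatorname{Ti}(z)=\int_0^z\frac{\arctan y}{y}\,dy,\qquad
\Phi_s(z)=\exp\Big\{-\frac{2s}{\pi}\operatorname{Ti}(1/z)\Big\}.
$$

In the language of Bode (1945), $\Phi_s$ is the minimum-phase function with modulus $\min(|\omega|^s,1)$ at $z=i\omega$. The efficient weights on past data have Laplace transform $1-\Phi_s$.

Define $\zeta_s$ on $\mathbb D$ by $\Phi_s(1/w-1)=(1-w)^s\{1+w\zeta_s(w)\}$. Let $\zeta_{s,k}$ be the Fejér mean of degree $k$ of its Taylor series about $1/2$, and put

$$
P_{s,k}(w)=1-(1-w)^s\{1+w\zeta_{s,k}(w)\}.
$$

By Lemma 1, these filters have $\mu_P\to1$ and $\kappa_P\to\kappa_s^*$ as $k\to\infty$.

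We run all the candidates

$$
\mathcal E=\{(P_{s,k},e^{-j/L}):\ s\ge1,\ k\ge0,\ s+k<L,\ 0\le j\le L^2\}
$$

and combine them by the fixed-share rule of Herbster and Warmuth (1998). Let $\lambda=1/\{2(1+\operatorname{diam}\Theta)^2\}$.

> **Algorithm 1 (Online GMM with efficient forgetting).**
>
> Start with all smoothers equal to zero, uniform weights $\Pi_{1,i}$ on $\mathcal E$, any $\tilde\theta_0\in\Theta$, and $\tilde H_0=0$. For $b=1,2,\ldots$:
>
> 1. For each $i=(P,\gamma)\in\mathcal E$, let $\check\theta_{b,i}$ be the projection of $\{P(S_\gamma)Y\}_b$ onto $\Theta$.
> 2. Report $\hat\theta(t)=\hat\theta_b=\sum_i\Pi_{b,i}\check\theta_{b,i}$ throughout period $b$.
> 3. Receive $D_b$. Compute $Y_b$, $\tilde\theta_b$ and $\tilde H_b$, and discard $D_b$.
> 4. Form probabilities $\Pi'_{b,i}\propto\Pi_{b,i}\exp(-\lambda\|Y_b-\check\theta_{b,i}\|^2)$, and set $\Pi_{b+1,i}=(1-e^{-L})\Pi'_{b,i}+e^{-L}/|\mathcal E|$.
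> 5. For each $\gamma$ and $1\le j\le L$, set $(S_\gamma^jY)_{b+1}=(1-\gamma)(S_\gamma^jY)_b+\gamma(S_\gamma^{j-1}Y)_b$.

The algorithm stores one batch and $O(L^4)$ further real numbers. For fixed $p$ and $q$, its work per observation is polynomial in $L$.

### 3.3 Connections and differences

**Example 1 (Exponential smoothing).** The filter $P(w)=w$ is ordinary exponential smoothing. For $s=1$ it has $\mu_P=1$ and $\kappa_P=1/2$, whereas $\kappa_1^*=4/(3\pi)$. In the Gaussian location model, the smoother lags a fixed smooth path by $\theta'(u)/\nu$ to first order, so (3.2) is sharp when $\int\|\theta'\|^2=Q$. Even with the best smoothing factor, it therefore needs $3\pi/8\approx1.18$ times as many observations as an efficient method. For $s\ge2$, the same lag keeps its risk at the suboptimal order $N^{-2/3}$.

## 4 Theory

Fix constants $c_0,C_0>0$ and a sequence $\eta_N\to0$ with $\eta_N\ge L^{-1/2}$. Unknown break dates $0=u_0<\cdots<u_{J+1}=1$ divide time into *regimes* $\{t:u_j<t/N\le u_{j+1}\}$. The path and the breaks may depend on $N$.

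**Assumption 1 (Regularity).** The set $\Theta$ is compact and convex. The function $g(\cdot,x)$ is twice continuously differentiable near $\Theta$. On $\Theta$, it and its first two derivatives are bounded in norm by $F(x)$. For all $t$, $\mathbb E F(x_t)^4\le C_0$ and $\mathbb P\{F(x_t)>L\}\le C_0N^{-10}$.

**Assumption 2 (Weak dependence).** For every $t$, the joint law of $(x_u)_{u\le t}$ and $(x_u)_{u\ge t+L}$ is within total variation distance $C_0N^{-10}$ of the product of its two marginals.

**Assumption 3 (Identification).** For all $t$ and $\theta\in\Theta$, $\|m_t(\theta)\|\ge c_0\|\theta-\theta_t\|$. The singular values of $V_t$ are at least $c_0$, and the eigenvalues of $\Sigma_t$ lie in $[c_0,C_0]$.

**Assumption 4 (Local stationarity between breaks).** For every interval $I$ inside one regime with $L\le|I|\le2n$, and all $t,u\in I$:

(a) $\sup_\theta\{\|m_t(\theta)-m_u(\theta)\|+\|\nabla m_t(\theta)-\nabla m_u(\theta)\|\}\le L^{-4}$;

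(b) $\big\||I|^{-1}\operatorname{Var}(\sum_{v\in I}g_v)-\Sigma_t\big\|\le\eta_N$.

**Assumption 5 (Smoothness between breaks).** For an integer $s\ge1$, the derivative $\theta^{(s-1)}$ is absolutely continuous on each $(u_j,u_{j+1}]$, and $\sum_j\int_{u_j}^{u_{j+1}}\|\theta^{(s)}\|^2\le Q$.

**Remark 1 (Verification).** Suppose that the data are geometrically $\beta$-mixing and that $\mathbb E\exp\{F(x_t)^c\}$ is bounded for some $c>0$. Then the probability bounds in Assumptions 1 and 2 hold with $L$ a power of $\log N$. Since $n=N^{o(1)}$, Assumption 4(a) holds for large $N$ if $m_t$ and $\nabla m_t$ are uniformly Hölder continuous in $t/N$ within regimes. Assumption 4(b) says that the local LRV exists. At a break, the whole distribution may change.

### 4.1 Efficiency bound

A *reference law* is a stationary law with $\mathbb E g(\theta^\circ,x_t)=0$ at an interior point $\theta^\circ$ of $\Theta$, which has two further properties.

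- The process $g(\theta^\circ,x_t)$ has absolutely summable autocovariances and a spectral density that is positive definite at every frequency.
- Assumptions 1 and 3 hold with $(2c_0,C_0/2)$ in place of $(c_0,C_0)$.

Denote its Jacobian, LRV and efficient variance by $V$, $\Sigma$ and $\Omega$, and let $\tau=\operatorname{tr}\Omega$. Let $\mathcal P_N(\varepsilon)$ be the set of laws that satisfy (2.1) and Assumptions 1–5 with $J=0$ and

$$
\max_t\{\|\theta_t-\theta^\circ\|+\|\Omega_t-\Omega\|\}\le\varepsilon. \tag{4.1}
$$

Write $R_N^{\rm on}(\varepsilon)$ for the infimum of $\sup_{\mathcal P_N(\varepsilon)}R_N$ over online estimators, and $R_N^{\rm off}(\varepsilon)$ for the infimum over all estimators.

**Theorem 1 (Efficiency bound).** *For every reference law, every integer $s\ge1$ and all $Q,\varepsilon>0$,*

$$
\liminf_{N\to\infty}\frac{R_N^{\rm on}(\varepsilon)}{\rho_N(s,Q,\tau)}\ge1,
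\qquad
\liminf_{N\to\infty}\frac{R_N^{\rm off}(\varepsilon)}{\rho_{(2s+2)N}(s,Q,\tau)}\ge1 .
$$

The bound holds for each given moment function $g$. If the reference observations are independent, so are the observations under the least favourable laws in the proof.

### 4.2 Adaptive attainment

**Theorem 2 (Efficiency of Algorithm 1).** *Fix an integer $s\ge1$, a number $Q>0$ and a sequence $J_N=o(N^{1/(2s+1)}L^{-15})$. Uniformly over laws satisfying (2.1) and Assumptions 1–5 with $J\le J_N$, Algorithm 1 satisfies*

$$
R_N(\hat\theta)\le\{1+o(1)\}\,\rho_N(s,Q,\tau_N).
$$

The algorithm does not use $s$, $Q$, $J$ or the break dates. The risk includes the start of the stream and the observations just after each break.

**Remark 2 (Number of breaks).** The exponent $1/(2s+1)$ in $J_N$ cannot be increased. In the Gaussian location model, estimating $J+1$ unrelated levels in regimes of equal length has minimax risk of order $(J+1)/N$, even offline and with known dates.

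### 4.3 Comparison with offline estimation

**Theorem 3 (Exact cost of online estimation).** *Under the conditions of Theorem 1,*

$$
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}
\left\{\left|\frac{R_N^{\rm on}(\varepsilon)}{\rho_N(s,Q,\tau)}-1\right|
+\left|\frac{R_N^{\rm off}(\varepsilon)}{\rho_{(2s+2)N}(s,Q,\tau)}-1\right|\right\}=0 .
$$

The ratio of the two risks thus tends to $(2s+2)^{2s/(2s+1)}$. It does not depend on $g$, the dimensions or the serial dependence. With one derivative, an online method needs four times as many observations as an offline method, and with two derivatives it needs six times as many. By Theorem 2, none of this loss is due to limited memory.

## 5 Discussion

Under parameter drift, efficient online GMM combines two choices. Moments are weighted by the inverse local LRV, as in the stationary theory. Dates are weighted by the kernel with Laplace transform $1-\Phi_s$, which does not depend on the model. The order and time scale of this kernel can be learned from the stream at no first-order cost.

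The results are asymptotic. The powers of $L$ were chosen to keep the proofs short and are too large to use literally, and we have not studied finite-sample performance. We assumed integer smoothness, fixed dimensions, and smooth moment functions with light tails. Confidence sets for the path and over-identification tests under drift require separate arguments.

# Supplement

## A Proof of theorems

### A.1 Proof of Theorem 1

We use the van Trees inequality, as Bobrovsky and Zakai (1976) did for filtering and Belitser and Levit (1995) did for Pinsker's bound. Consider a smooth dominated model with a smooth, compactly supported prior on $z$. Let $\mathcal J$ be the prior information plus the expected Fisher information. Then every estimator of a linear function $Az$ has Bayes mean squared error matrix at least $A\mathcal J^{-1}A^\top$; see Gill and Levit (1995).

*The prior.* Fix $\delta\in(0,1)$. For $1\le j\le M$, put

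$$
v_j=(M/j)^{2s}-1,\quad\alpha=2s\quad\text{(online)};\qquad
v_j=(M/j)^{s}-1,\quad\alpha=\frac{s}{s+1}\quad\text{(offline)}.
$$

Here $M$ is the integer part of the solution of

$$
\alpha\pi^{2s}\tau M^{2s+1}=(1-\delta)(2s+1)QN. \tag{A.1}
$$

Let $Z$ be a $p\times M$ matrix with independent entries. Their common density is smooth and compactly supported, with mean zero, variance one and Fisher information at most $1+\delta$. Define

$$
\theta(u)=\theta^\circ+\Omega^{1/2}Zc(u),\qquad
c(u)=\big(\sqrt{2v_j/N}\,\sin\pi ju\big)_{j\le M},\qquad c_t=c(t/N).
$$

Since $M^{2s+1}\asymp N$, we have

$$
\sup_u\|\theta(u)-\theta^\circ\|=O(M^{-1/2}\log M),\qquad
\|c_t\|^2=O(M^{-1}),\qquad
\|c_{t+1}-c_t\|^2=O(N^{-2}), \tag{A.2}
$$

uniformly in $t$ and $Z$. Given $Z$, generate the data in independent blocks of length $\ell$ as in Lemma 5. If necessary, complete the last block beyond time $N$.

By orthogonality, $\int_0^1\|\theta^{(s)}\|^2$ is a sum of $M$ independent terms of size $O(1/M)$. Its mean is $\tau N^{-1}\sum_j(\pi j)^{2s}v_j$, which tends to $(1-\delta)Q$ by (A.1). Hoeffding's inequality and Lemma 5(b) show that the law belongs to $\mathcal P_N(\varepsilon)$, except with prior probability at most $e^{-M/C}$. We may take estimators to lie in $\Theta$, so this exceptional set is negligible. It suffices to bound the Bayes risk.

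*The information.* Put $G_t=I_M+\sum_{u\le t}c_uc_u^\top$. Discrete orthogonality of the sines gives $G_N=\operatorname{diag}(1+v_j)$.

Give an online estimator of $\theta_t$ all blocks up to and including the one containing $t$. By Lemma 5(a), the total information in a direction $\dot Z$ is at most

$$
(1+\delta)\|\dot Z\|_F^2+(1+\delta)^3\sum_{u<t+\ell}\|\dot Zc_u\|^2
+C\sum_{u<N+\ell}\|\dot Z(c_{u+1}-c_u)\|^2,
$$

where $\|\cdot\|_F$ is the Frobenius norm. By (A.2), the last sum and the terms with $u\ge t$ in the first sum are $o(1)\|\dot Z\|_F^2$. For large $N$, the information is therefore at most $(1+\delta)^3\operatorname{tr}(\dot ZG_{t-1}\dot Z^\top)$. Hence the Bayes risk at time $t$ is at least

$$
(1+\delta)^{-3}\,\tau\,c_t^\top G_{t-1}^{-1}c_t .
$$

For an offline estimator, the same argument gives this bound with $G_N$ in place of $G_{t-1}$.

*Summation.* In the online case, the matrix determinant lemma gives

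$$
\sum_{t=1}^Nc_t^\top G_{t-1}^{-1}c_t
\ge\sum_{t=1}^N\log(1+c_t^\top G_{t-1}^{-1}c_t)
=\log\det G_N=2s\sum_{j\le M}\log\frac Mj\sim\alpha M .
$$

In the offline case, $\sum_tc_t^\top G_N^{-1}c_t=\sum_jv_j/(1+v_j)\sim\alpha M$. Finally, (A.1) gives

$$
\frac{\alpha\tau M}{N}\sim\{(1-\delta)(2s+1)Q\}^{1/(2s+1)}\Big(\frac{\alpha\tau}{\pi N}\Big)^{2s/(2s+1)} .
$$

Letting $\delta\downarrow0$ proves both claims. ∎

### A.2 Proof of Theorem 2

Let $T=\lfloor N/n\rfloor$ and $h=n/N$. Repeated use of Assumption 2 shows that the law of $(D_1,\ldots,D_T)$ is within $C_0N^{-9}$ of the product of its marginals; compare Yu (1994). The loss is bounded, so we may assume that the batches are independent.

Let $t_b$ be the first time in period $b$. Put $\vartheta_b=\theta_{t_b}$, and let $d_b$ be the maximum of $\|\theta_t-\vartheta_b\|$ over that period. Call $b\in\{2,\ldots,T\}$ *regular* if periods $b-1$ and $b$ lie in one regime. At most $2J+1$ indices in $\{1,\ldots,T\}$ are not regular. For a random sequence $X$, write $\|X\|_*^2=\sum_{b\le T}\mathbb E\|X_b\|^2$.

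*Step 1: reduction to batches.* On a regime of rescaled length $l\ge h$, the Sobolev interpolation inequality and the boundedness of $\Theta$ give $\int\|\theta'\|^2\le C(l^{-1}+Q)$. For regular $b$, $d_b^2$ is at most $h$ times the integral of $\|\theta'\|^2$ over period $b$. Hence $\sum_bd_b^2\le C(J+1)$, and

$$
R_N(\hat\theta)^{1/2}\le h^{1/2}\big\{\|\hat\theta-\vartheta\|_*+C(J+1)^{1/2}\big\}. \tag{A.3}
$$

Write $Y_b=\vartheta_b+r_b+\xi_b$ as in Lemma 3. By Assumptions 3 and 4, $\Omega_t$ varies by $o(1)$ within a regular period. The lemma therefore yields

$$
\|r\|_*\le CL^{-3}\|\hat\theta-\vartheta\|_*+C(J+1)^{1/2},\qquad
\|\xi\|_*^2\le\{1+o(1)\}\frac{N\tau_N}{n^2}+C(J+1). \tag{A.4}
$$

Set $Y_b,\vartheta_b,r_b,\xi_b$ equal to zero for $b\le0$.

*Step 2: a comparison sequence.* Fix $k$ and let $P=P_{s,k}$. Let $\nu\asymp N^{1/(2s+1)}$ minimize (3.2), and denote the minimum by $U$. Choose $\gamma_*$ in the grid with $\gamma_*\sim h\nu$. For large $N$, $1/N\le\gamma_*\le1/L$.

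Let $A_b$ be the number of indices $1\le a\le b$ for which $t_a$ lies in the same regime as $t_b$. We distinguish three kinds of index.

- If $A_b<L^2$, call $b$ *early* and put $\gamma_b=1$.
- If $L^2\le A_b<L^2/\gamma_*$, call $b$ *transient*. Let $\gamma_b$ be the smallest of $1,e^{-1},e^{-2},\ldots$ that is at least $\max(L^2/A_b,L\gamma_*)$.
- Otherwise call $b$ *settled* and put $\gamma_b=\gamma_*$.

Let $\check\theta_b$ be the candidate indexed by $(P,\gamma_b)$. This deterministic sequence of indices uses $O(L)$ values of $\gamma$ and switches $O\{(J+1)L\}$ times. By Lemma 4,

$$
\|\hat\theta-\vartheta\|_*\le\|\check\theta-\vartheta\|_*+2\|r\|_*+CL(J+1)^{1/2}. \tag{A.5}
$$

Early indices contribute at most $C(J+1)L^2$ to $\|\check\theta-\vartheta\|_*^2$. For the other indices, projection onto $\Theta$ only reduces the error. We therefore bound the three terms in

$$
P(S_\gamma)Y-\vartheta=-\gamma^{-s}B_P(S_\gamma)\Delta^s\vartheta+P(S_\gamma)\xi+P(S_\gamma)r, \tag{A.6}
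$$

which follows from Lemma 2(a).

*Step 3: bias.* For $a\le T-s$, write $(\Delta^s\vartheta)_a=e_a+e'_a$. Here $e_a=(\Delta^s\vartheta)_a$ if $a\ge1$ and $t_a,\ldots,t_{a+s}$ lie in one regime, and $e_a=0$ otherwise. In the first case,

$$
e_a=h^s\int\theta^{(s)}(t_a/N+hy)\,\chi_s(y)\,dy,
$$

where $\chi_s$ is the density of a sum of $s$ independent uniform variables on $[0,1]$. The integer translates of $\chi_s$ sum to one. Jensen's inequality thus gives $\sum_a\|e_a\|^2\le h^{2s-1}Q$.

The sequence $e'$ is bounded, and it enters (A.6) at time $b$ only through lags of at least $A_b$. Unless $b$ is early, $\gamma_bA_b\ge L^2$. By Lemma 2(b), its contribution is at most $CN^se^{-L^2/C}$, which is smaller than every power of $1/N$.

By Lemma 2(c), the sum of the squared contributions of $e$ over settled indices is at most

$$
\{\mu_P^2+o(1)\}\gamma_*^{-2s}h^{2s-1}Q .
$$

For transient indices, apply Lemma 2(b) separately to each value of $\gamma_b$ and sum a geometric series. The result is at most $C(L\gamma_*)^{-2s}h^{2s-1}Q=o(U/h)$.

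*Step 4: noise and linearization error.* The $\xi_b$ are uncorrelated. By Lemma 2(c), their total variance contribution over settled indices is at most $\gamma_*\{\kappa_P+o(1)\}\|\xi\|_*^2$.

At a transient index, the variance is at most $C\gamma_b\le C(L^2/A_b+L\gamma_*)$. Summing gives at most $CL^3$ per regime. Since $O(L)$ values of $\gamma$ are used, the last term of (A.6), evaluated at $\gamma_b$, has $\|\cdot\|_*$-norm at most $CL^{1/2}\|r\|_*$.

The bias is deterministic and the noise has mean zero, so their mean squares add. Using (A.4) and $\gamma_*\sim h\nu$, we obtain

$$
\|\check\theta-\vartheta\|_*\le\{1+o(1)\}(U/h)^{1/2}+CL^{1/2}\|r\|_*+CL^{3/2}(J+1)^{1/2}. \tag{A.7}
$$

*Step 5: conclusion.* Substitute (A.7) and (A.4) into (A.5). The coefficient of $\|\hat\theta-\vartheta\|_*$ on the right is $O(L^{-5/2})$, so this term can be moved to the left. Thus

$$
\|\hat\theta-\vartheta\|_*\le\{1+o(1)\}(U/h)^{1/2}+CL^{3/2}(J+1)^{1/2}. \tag{A.8}
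$$

By the condition on $J_N$, $hL^3(J+1)=L^{15}(J+1)/N=o(U)$. Hence (A.3) gives $R_N(\hat\theta)\le\{1+o(1)\}U$, uniformly over the stated laws. The algorithm does not depend on $k$. Letting $k\to\infty$ after $N\to\infty$, and using (3.3) and Lemma 1, completes the proof. ∎

### A.3 Proof of Theorem 3

On $\mathcal P_N(\varepsilon)$ we have $\operatorname{tr}\Omega_t\le\tau+p\varepsilon$. In view of Theorems 1 and 2, only the offline upper bound remains.

Compute $Y_1,\ldots,Y_T$ by Algorithm 1, and keep the notation of Section A.2. By (A.4) and (A.8), $h\|r\|_*^2=o(N^{-2s/(2s+1)})$. Let $\mathsf D$ be the $(T-s)\times T$ matrix of $s$th differences. For $\nu\asymp N^{1/(2s+1)}$, apply the Pinsker-type smoother

$$
\mathsf A=\{I_T-(h\nu)^{-s}(\mathsf D^\top\mathsf D)^{1/2}\}_+
$$

to each coordinate of $Y$, and project onto $\Theta$. Since $\|\mathsf A\|\le1$, the contribution of $r$ is negligible. By Step 3,

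$$
h\|(I_T-\mathsf A)\vartheta\|_F^2\le h(h\nu)^{-2s}\|\mathsf D\vartheta\|_F^2\le Q\nu^{-2s}.
$$

Only $b=1$ is not regular, so Lemma 3 gives

$$
h\|\mathsf A\xi\|_*^2\le\{\tau+p\varepsilon+o(1)\}\operatorname{tr}(\mathsf A^2)/N+Ch .
$$

The matrix $\mathsf D^\top\mathsf D$ differs by a matrix of rank at most $s$ from the circulant matrix with eigenvalues $\{2\sin(\pi j/T)\}^{2s}$, $0\le j<T$. Eigenvalue interlacing and a Riemann sum give

$$
\operatorname{tr}(\mathsf A^2)\sim\frac{\nu}{2\pi}\int_{-1}^1(1-|y|^s)^2dy=\frac{\kappa_s^*}{2s+2}\,\nu .
$$

By (A.3), the risk is bounded to first order by (3.2) with $(\mu_P,\kappa_P,\tau_N)$ replaced by $(1,\kappa_s^*/(2s+2),\tau+p\varepsilon)$. The minimum over $\nu$ is $\rho_{(2s+2)N}(s,Q,\tau+p\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## B Lemmas and their proofs

### B.1 Lemmas for the upper bounds

**Lemma 1 (Efficient filters).** *For fixed $s$ and $P=P_{s,k}$, we have $\mu_P\to1$ and $\kappa_P\to\kappa_s^*$ as $k\to\infty$.*

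*Proof.* The arctangent is analytic in the right half-plane and has only logarithmic boundary singularities, at $\pm i$. Thus $\operatorname{Ti}$ extends continuously to the closed half-plane. The identity $\arctan z+\arctan(1/z)=\pi/2$ gives $\operatorname{Ti}(z)-\operatorname{Ti}(1/z)=(\pi/2)\log z$. Therefore

$$
\Phi_s(z)=z^s\exp\{-(2s/\pi)\operatorname{Ti}(z)\}. \tag{B.1}
$$

For $|z|\le1$, $\operatorname{Ti}(z)=\sum_{j\ge0}(-1)^jz^{2j+1}/(2j+1)^2$, which is imaginary on the imaginary axis. The two formulas for $\Phi_s$ now give

$$
|\Phi_s(i\omega)|=\min(|\omega|^s,1),\qquad
1-\Phi_s(z)=\frac{2s}{\pi z}+O(|z|^{-2})\quad(z\to\infty).
$$

Cauchy's theorem on a large right half-disc yields $\int\operatorname{Re}\{1-\Phi_s(i\omega)\}\,d\omega=2s$. Consequently,

$$
\int|1-\Phi_s|^2d\omega
=\int(|\Phi_s|^2-1)\,d\omega+2\int\operatorname{Re}(1-\Phi_s)\,d\omega
=-\frac{4s}{2s+1}+4s=2\pi\kappa_s^* .
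$$

The map $w=1/(1+z)$ sends the closed half-plane, with infinity added, onto $\mathbb D$. The function $\zeta_s$ is analytic inside $\mathbb D$ and real on its real diameter. It is continuous on $\mathbb D$: use (B.1) at $w=1$ and the expansion at infinity at $w=0$. By Fejér's theorem, $\epsilon_k=\max_{\mathbb D}|\zeta_{s,k}-\zeta_s|\to0$.

On $\partial\mathbb D$, where $z=i\omega$,

$$
|B_P(w)-z^{-s}\Phi_s(z)|\le\epsilon_k,\qquad
|P(w)-\{1-\Phi_s(z)\}|\le\epsilon_k(1+\omega^2)^{-1/2}.
$$

Since $|z^{-s}\Phi_s(z)|=\min(1,|\omega|^{-s})$, both claims follow. ∎

**Lemma 2 (Discrete filters).** *Fix a filter $P$ of order $s$, and let $K_j$ be the weight of $P(S_\gamma)$ at lag $j$.*

*(a) We have $I-P(S_\gamma)=\gamma^{-s}B_P(S_\gamma)\Delta^s$, and $B_P(S_\gamma)$ involves only lags of at least $s$.*

*(b) For $0<\gamma\le1$, the operators $P(S_\gamma)$ and $B_P(S_\gamma)$ have norm at most $C$ on $\ell^2$, and $\sum_jK_j^2\le C\gamma$. The absolute weights of $B_P(S_\gamma)$ at lags of at least $A$ sum to at most $Ce^{-\gamma A/C}$.*

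*(c) As $\gamma\to0$, $\|B_P(S_\gamma)\|\to\mu_P$ and $\gamma^{-1}\sum_jK_j^2\to\kappa_P$.*

*Proof.* Part (a) follows from $\Delta S_\gamma=\gamma(I-S_\gamma)$ and the factor $w^s$ in $B_P$.

The weights of $S_\gamma^j$ form the distribution of a sum of $j$ independent geometric variables on $\{1,2,\ldots\}$ with parameter $\gamma$. They sum to one and are at most $\gamma$. Their tail from $A$ onwards is at most $je^{1-\gamma A/j}$. This gives (b).

The transfer function of $S_\gamma$ is $w_\gamma(y)=\gamma/(e^{iy}-1+\gamma)$. It traces the circle with diameter $[-\gamma/(2-\gamma),1]$, which tends to $\partial\mathbb D$. This gives the first limit in (c). By Parseval's identity,

$$
\gamma^{-1}\sum_jK_j^2=\frac1{2\pi}\int_{-\pi/\gamma}^{\pi/\gamma}|P\{w_\gamma(\gamma\omega)\}|^2d\omega .
$$

Here $w_\gamma(\gamma\omega)\to1/(1+i\omega)$. Since $P(0)=0$, the integrand is at most $C/(1+\omega^2)$ for $\gamma\le1/2$. Dominated convergence gives the second limit. ∎

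The next two lemmas use the notation and the independent batches of Section A.2. Let $\mathcal F_b=\sigma(D_1,\ldots,D_b)$.

**Lemma 3 (Pseudo-observations).** *Put $r_b=\mathbb E(Y_b\mid\mathcal F_{b-1})-\vartheta_b$ and $\xi_b=Y_b-\mathbb E(Y_b\mid\mathcal F_{b-1})$. Both are bounded by $C$. Under Assumptions 1–4, uniformly over regular $b$,*

$$
\mathbb E\|r_b\|^2\le CL^{-6}\,\mathbb E\|\hat\theta_b-\vartheta_b\|^2+Cd_b^2+CN^{-2},\qquad
\mathbb E\|\xi_b\|^2\le\{1+o(1)\}\frac{\operatorname{tr}\Omega_{t_b}}n .
$$

*Proof.* Boundedness follows from (3.1).

*Concentration.* Split a batch into its $L$ residue classes modulo $L$. Each class has $L^{11}-1$ observations, whose law is within $nC_0N^{-10}$ of a product law. The functions $g1\{F\le L\}$ and $\nabla g\,1\{F\le L\}$ are bounded by $L$ and are $L$-Lipschitz in $\theta$. The truncation changes their means by $O(N^{-5})$.

Apply Hoeffding's inequality in each class, on a $1/N$-net of $\Theta$. With probability at least $1-CN^{-5}$, we have $F\le L$ throughout the batch and

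$$
\sup_\theta\big\{\|\bar g_b-\mathbb E\bar g_b\|+\|\nabla\bar g_b-\mathbb E\nabla\bar g_b\|\big\}
\le CL\Big(\frac{\log N}{L^{11}}\Big)^{1/2}\le CL^{-4}. \tag{B.2}
$$

*The pilot.* Let $b$ be regular. By (B.2) for batch $b-1$ and Assumptions 3 and 4(a),

$$
\|\tilde\theta_{b-1}-\theta_t\|+\|\tilde V_{b-1}-V_t\|\le CL^{-4} \tag{B.3}
$$

for all $t$ in periods $b-1$ and $b$.

Each normalized block sum in $\tilde\Sigma_{b-1}$ is bounded by $L^{3/2}$. It changes by at most $CL^{-5/2}$ when $g(\tilde\theta_{b-1},x_t)$ is replaced by $g_t$. So this replacement changes $\tilde\Sigma_{b-1}$ by $O(1/L)$.

After the replacement, truncate as before and apply Hoeffding's inequality to odd and even blocks separately. The average outer product is within $CL^3(\log N/L^{11})^{1/2}\le CL^{-2}$ of its mean. Assumption 4(b) then gives $\|\tilde\Sigma_{b-1}-\Sigma_{t_b}\|\le C\eta_N$.

These bounds hold on an event $\mathcal G\in\mathcal F_{b-1}$ of probability at least $1-CN^{-5}$. On $\mathcal G$, for large $N$, the matrix $\tilde H=\tilde H_{b-1}$ is bounded and satisfies

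$$
\tilde H\tilde V_{b-1}=I_p,\qquad \tilde H\Sigma_{t_b}\tilde H^\top=\Omega_{t_b}+o(1).
$$

By (B.3), the convex set defining $\bar\theta_b$ contains $\vartheta_b$. Hence $\|\bar\theta_b-\vartheta_b\|\le\min(\|\hat\theta_b-\vartheta_b\|,2L^{-3})$.

*Mean and variance.* Condition on $\mathcal F_{b-1}$, on the event $\mathcal G$, and put $Y'_b=\bar\theta_b-\tilde H\bar g_b(\bar\theta_b)$. By (B.2), $Y_b\ne Y_b'$ with probability at most $CN^{-5}$. The fourth moment bound gives $\mathbb E(\|Y_b-Y_b'\|^2\mid\mathcal F_{b-1})\le CN^{-5/2}$.

For $t$ in period $b$, Taylor's formula and (B.3) give

$$
m_t(\bar\theta_b)=\tilde V_{b-1}(\bar\theta_b-\theta_t)+O(L^{-3}\|\bar\theta_b-\theta_t\|).
$$

The conditional mean of $Y_b'-\vartheta_b$ is therefore $O(L^{-3}\|\hat\theta_b-\vartheta_b\|+d_b)$.

The batch average of $g_t$ has variance $\{\Sigma_{t_b}+o(1)\}/n$ by Assumption 4(b). The differences $g(\bar\theta_b,x_t)-g_t$ have fourth-moment norm $O(L^{-3})$. Bound their covariances by the Cauchy–Schwarz inequality at lags below $L$. At larger lags use Davydov's (1968) inequality $|\operatorname{Cov}(X,X')|\le C\beta^{1/2}\|X\|_4\|X'\|_4$, with $\beta=C_0N^{-10}$. Their average thus has variance at most $CL^{-6}(L/n+N^{-5})=o(1/n)$.

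The conditional variance of $Y_b'$ is therefore $\{\Omega_{t_b}+o(1)\}/n$. The complement of $\mathcal G$ adds $O(N^{-5})$ to both bounds. ∎

**Lemma 4 (Aggregation).** *Let $i_1,\ldots,i_T\in\mathcal E$ be a deterministic sequence with $m$ switches, and put $\check\theta_b=\check\theta_{b,i_b}$. Then*

$$
\|\hat\theta-\vartheta\|_*\le\|\check\theta-\vartheta\|_*+2\|r\|_*+C\{(m+1)L\}^{1/2}.
$$

*Proof.* We first recall the fixed-share argument. By the choice of $\lambda$, the function $\theta\mapsto\exp(-\lambda\|Y_b-\theta\|^2)$ is concave on $\Theta$. Hence

$$
\exp\Big(-\lambda\sum_b\|Y_b-\hat\theta_b\|^2\Big)\ge\prod_b\sum_i\Pi_{b,i}\exp(-\lambda\|Y_b-\check\theta_{b,i}\|^2).
$$

The right side is the average of $\exp(-\lambda\sum_b\|Y_b-\check\theta_{b,j_b}\|^2)$ over a Markov chain $(j_b)$ on $\mathcal E$. This chain starts uniformly and is redrawn uniformly with probability $e^{-L}$ at each step. It follows the given sequence with probability at least $|\mathcal E|^{-m-1}e^{-mL}(1-e^{-L})^T$. Thus

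$$
\sum_b\|Y_b-\hat\theta_b\|^2\le\sum_b\|Y_b-\check\theta_b\|^2+C(m+1)L .
$$

Take expectations. The vectors $\hat\theta_b$, $\check\theta_b$ and $r_b$ are $\mathcal F_{b-1}$-measurable, so cross terms with $\xi_b$ vanish and $\|\xi\|_*^2$ cancels. We obtain

$$
\|\vartheta+r-\hat\theta\|_*^2\le\|\vartheta+r-\check\theta\|_*^2+C(m+1)L .
$$

The triangle inequality completes the proof. ∎

### B.2 Lemma for the lower bound

**Lemma 5 (Least favourable blocks).** *Fix a reference law and $\delta,\varepsilon>0$. There are an integer $\ell$ and densities $f_{\boldsymbol\theta}$, relative to the reference law of $(x_1,\ldots,x_\ell)$, with the following properties. They are indexed by $\boldsymbol\theta\in\Theta^\ell$ near $\boldsymbol\theta^\circ=(\theta^\circ,\ldots,\theta^\circ)$, take values in $[1/2,2]$, and have bounded continuous derivatives in $\boldsymbol\theta$.*

*(a) The Fisher information in a direction $(a_1,\ldots,a_\ell)$ is at most*

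$$
(1+\delta)^3\sum_{u\le\ell}a_u^\top\Omega^{-1}a_u+C\sum_{u<\ell}\|a_{u+1}-a_u\|^2 .
$$

*(b) Fix $c>0$ and suppose that $\max_t\|\theta_t-\theta^\circ\|\le N^{-c}$. Draw consecutive blocks of length $\ell$ independently from the densities indexed by the corresponding values of $\theta_t$. For large $N$, uniformly over such paths, the resulting law satisfies (2.1), (4.1) and Assumptions 1–4 with $J=0$.*

*Proof.* Expectations in the construction refer to the reference law. Let $\mathbf g(\boldsymbol\theta)\in\mathbb R^{\ell q}$ stack the vectors $g(\theta_u,x_u)$. Put $\Gamma=\operatorname{Var}\mathbf g(\boldsymbol\theta^\circ)$ and $\mathsf E=1_\ell\otimes I_q$.

Summability of the autocovariances gives, as $\ell\to\infty$,

$$
\Sigma^{(\ell)}:=\ell^{-1}\mathsf E^\top\Gamma\mathsf E\to\Sigma,\qquad
\|\Gamma\mathsf E\Sigma^{-1}-\mathsf E\|_F^2=o(\ell).
$$

Positivity of the spectral density bounds $\|\Gamma^{-1}\|$ uniformly in $\ell$. Multiplying $\Gamma\mathsf E\Sigma^{-1}-\mathsf E$ by $\ell^{-1}\mathsf E^\top\Gamma^{-1}$ gives the classical limit (Grenander, 1954)

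$$
\ell^{-1}\mathsf E^\top\Gamma^{-1}\mathsf E\to\Sigma^{-1}. \tag{B.4}
$$

Fix $\ell$ large. For independent data, $\ell=1$ suffices.

Let $\psi$ be a bounded, centred function of the block that is close to $\mathbf g(\boldsymbol\theta^\circ)$ in mean square. Define

$$
\Lambda(\boldsymbol\theta)=\mathbb E\{\mathbf g(\boldsymbol\theta)\psi^\top\},\qquad
f_{\boldsymbol\theta}=1-\psi^\top\Lambda(\boldsymbol\theta)^{-1}\mathbb E\,\mathbf g(\boldsymbol\theta).
$$

Near $\boldsymbol\theta^\circ$, the matrix $\Lambda$ is close to $\Gamma$, and $f_{\boldsymbol\theta}$ is a density with the stated regularity. By construction, $\mathbb E\{\mathbf g(\boldsymbol\theta)f_{\boldsymbol\theta}\}=0$. So (2.1) holds exactly at every date.

(a) As $\psi\to\mathbf g(\boldsymbol\theta^\circ)$, the information at $\boldsymbol\theta^\circ$ tends to $(I_\ell\otimes V)^\top\Gamma^{-1}(I_\ell\otimes V)$. By (B.4) and continuity, we can choose $\ell$, $\psi$ and the neighbourhood so that the information in each constant direction $(a,\ldots,a)$ is at most $(1+\delta)^2\ell\,a^\top\Omega^{-1}a$.

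Split a general direction into its average $\bar a$ and the deviations from $\bar a$. Apply $\|y+y'\|^2\le(1+\delta)\|y\|^2+(1+1/\delta)\|y'\|^2$ in the information seminorm. We have $\ell\,\bar a^\top\Omega^{-1}\bar a\le\sum_ua_u^\top\Omega^{-1}a_u$ and $\sum_u\|a_u-\bar a\|^2\le C\sum_u\|a_{u+1}-a_u\|^2$. This proves (a).

(b) Assumption 1 holds because $f_{\boldsymbol\theta}\le2$, and Assumption 2 holds once $L\ge\ell$. Let $m^\circ$ be the reference moment function. Since $f_{\boldsymbol\theta}=1+O(N^{-c})$ uniformly, both $m_t-m^\circ$ and its gradient are uniformly $O(N^{-c})$. This gives Assumption 4(a) and $V_t\to V$.

An interval consists of complete blocks and at most two partial blocks. Hence Assumption 4(b) holds with $\Sigma_t=\Sigma^{(\ell)}$, the error being $O(1/L+N^{-c})\le\eta_N$. For $\ell$ large enough, (4.1) and the matrix bounds in Assumption 3 follow.

Finally, $m_t(\theta)=m^\circ(\theta)-m^\circ(\theta_t)+O(N^{-c}\|\theta-\theta_t\|)$. In a small fixed ball around $\theta^\circ$, the singular value bound on $V$ gives $\|m_t(\theta)\|\ge c_0\|\theta-\theta_t\|$. Outside that ball, the same inequality follows for large $N$ from $\|m^\circ(\theta)\|\ge2c_0\|\theta-\theta^\circ\|$. ∎
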